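\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\proj}{proj}

\title{Dense Linear Programming in Almost Linear Time\\ Parameterized by Circuit Imbalance}
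\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole, Hertrich, Tao, and V\'egh gave a first order method for linear programming whose iteration count is polynomial in the dimension and in the max circuit imbalance of the constraint matrix. Even for constant imbalance, however, their bound is worse than that of interior point methods, which ignore this parameter and run in matrix multiplication time.

We show that a dense linear program of small circuit imbalance can be solved almost as fast as it can be read. For every fixed $\eps>0$, a program with a real constraint matrix $A\in\R^{m\times n}$, $m\le n$, can be solved to high accuracy in an expected $nm^{1+\eps}\cdot\mathrm{poly}(\kappa)$ arithmetic operations, up to logarithmic factors. Here $\kappa$ is the fractional circuit imbalance of $(A\mid -I)$. The algorithm uses no integrality assumption, decomposition theorem, or fast matrix multiplication.

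The algorithm first compresses $A$, so that multiplying it by a vector takes time almost linear in $n$, and then runs a preconditioned first order method. Compression is possible because every $d$-dimensional subspace of $\R^n$ with imbalance $\kappa$ has a circuit of size $O(\kappa^6(n/d)\log n)$. We find many such circuits by solving a few linear programs of the same type. The compression routine and the solver therefore speed each other up, and repeating this gives the stated bound.
\end{abstract}

\section{Introduction}

We study the time needed to solve the linear program
\begin{equation*}\label{eq:LP}\tag{LP$(A,b,c,u)$}
\min\ \pr{c}{x}\quad\text{s.t.}\quad Ax=b\,,\quad \bO\le x\le u\,,
\end{equation*}
with real data $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$, $u\in\R^n_{\ge0}$, and $m\le n$. We write $[\bO,u]$ for the box and $\cP_{A,b,u}$ for the set of feasible points.

A nonzero vector of minimal support in a subspace $W$ is called \emph{elementary}, and its support is a \emph{circuit}. The \emph{fractional circuit imbalance} $\kappa(W)$ is the maximum of $|g_i/g_j|$ over elementary vectors $g$ and $i,j\in\supp(g)$. For rational $W$, the \emph{max circuit imbalance} $\bar\kappa(W)\ge\kappa(W)$ is the maximum of $\|g\|_\infty$ over elementary vectors with coprime integer entries. The relevant subspace for \ref{eq:LP} is $\cX_A=\{(x,Ax)\mid x\in\R^n\}$. For an integer matrix $A\ne0$, both measures of $\cX_A$ are bounded by the largest absolute value of a subdeterminant, and they can be exponentially smaller \cite{ENV}.

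Cole, Hertrich, Tao, and V\'egh \cite{CHTV} showed that these measures govern first order methods (FOMs). Their algorithm reaches high accuracy in $n^{1.5}m^2\|A\|_1^2\,\bar\kappa^3(\cX_A)$ gradient steps, up to logarithmic factors. For a dense matrix, each step costs $\Theta(mn)$. In comparison, an \emph{arbitrary} linear program can be solved in time about $nm+m^{2.5}$ \cite{BLL}, or about $n^\omega$ \cite{CLS,MMLP}, where the matrix multiplication exponent is now known to satisfy $\omega\le9/4$ \cite{OAI}. Thus, even for constant imbalance, the best general bounds came from ignoring the parameter.

For network flows, on the other hand, the structure of the matrix leads to almost linear time algorithms \cite{CKL,Wice}. This raises the question of whether small circuit imbalance, with no graph behind it, already makes linear programming cheaper. We show that for dense instances it gives essentially the largest possible saving.

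To state the result, write the dual objective as
\[
\Psi_c(\pi):=\pr{b}{\pi}+\min_{z\in[\bO,u]}\pr{c-A^\top\pi}{z}=\pr{b}{\pi}+\sum_{j=1}^n u_j\min\{0,c_j-A_j^\top\pi\}\,.
\]
This is a lower bound on the optimum value, and $\Psi_{\bO}(\pi)>0$ certifies infeasibility. For $0<\delta\le1/2$, a \emph{$\delta$-solution} is a pair $x\in[\bO,u]$, $\pi\in\R^m$ with
\[
\|Ax-b\|_1\le\delta\qquad\text{and}\qquad \pr{c}{x}-\Psi_c(\pi)\le\delta\|c\|_\infty\,.
\]
Under the normalization $\|A\|_1\ge1$ of \cite{CHTV}, such an $x$ is $\delta$-feasible and $\delta$-optimal in their sense.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there are a constant $C$ and a randomized algorithm that returns a $\delta$-solution of \ref{eq:LP} or a certificate of infeasibility, using an expected number of
\[
O\Big(n\,m^{1+\eps}\cdot\Big(\kappa(\cX_A)\cdot\log\frac{n(2+\|u\|_1)}{\delta}\Big)^{C}\Big)
\]
arithmetic operations. The value $\kappa(\cX_A)$ need not be known.
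\end{theorem}

When $\kappa(\cX_A)$ and the logarithm are $m^{o(1)}$, the entire computation costs as much as $m^{\eps+o(1)}$ dense gradient steps. For $m=\Theta(n)$, the exponent drops from $9/4$ to $2+\eps$, while the input has $\Theta(n^2)$ entries. For integer data we can also recover an exact solution. The following applies in particular to every integer matrix with subdeterminants bounded by $K$.

\begin{corollary}\label{cor:exact}
For every $\eps>0$ there is a constant $C$ with the following property. Suppose \ref{eq:LP} is feasible, an integer $K\ge\bar\kappa(\cX_A)$ is given, and $b,c,u$ are integer vectors with $\|c\|_\infty,\|u\|_\infty\le U$. Then an optimal vertex can be found with probability at least $1-1/n$ in an expected $O(nm^{1+\eps}(K\log(4nU))^C)$ operations.
\end{corollary}

These results have three limitations. We count operations in exact arithmetic. The bounds are in terms of $mn$, and do not improve for sparse matrices. Finally, $C$ grows quickly as $\eps\to0$, so we improve on general purpose solvers only when the imbalance is below a small power of $m$.

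\paragraph{Compression and short circuits.}
A \emph{scheme of size $s$} for a matrix $Q$ is a straight-line program of $s$ scalar instructions $v\gets\alpha v'+\alpha'v''$ that computes $Qx$ from $x$. A generic $n\times n$ matrix needs size $\Omega(n^2)$. Our main tool is that small imbalance forces nearly linear size, and that such a scheme can be found almost as fast as the matrix can be read.

\begin{theorem}\label{thm:compress}
For every $\eps>0$ there is a constant $C$ with the following property. Given $Q\in\R^{n\times n}$ and $K\ge\kappa(\cX_Q)$, one can compute, with probability at least $1-1/n$, a scheme for $Q$ of size $O(n(K\log4n)^C)$ in $O(n^{2+\eps}(K\log4n)^C)$ operations.
\end{theorem}

The underlying structural fact extends the logarithmic bound on the girth of a graph.

\begin{theorem}\label{thm:girth}
There is an absolute constant $C_0$ such that every subspace $W\subseteq\R^n$ of dimension $d\ge1$ has a circuit of size at most $C_0\,\kappa^6(W)\cdot\frac nd\cdot\log(2n)$.
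\end{theorem}

\subsection{Our approach}

Suppose that $n\times n$ matrices of small imbalance can be turned into schemes of size about $n^{1+a}$ in time about $n^{2+a}$. This is trivially true for $a=1$. We improve $a$ in three steps.

\emph{Schemes give a fast solver.} The $k$-th singular value of such a matrix is $O(\kappa n/k)$. This allows a multilevel preconditioner built from submatrices, all of which have small schemes. In the resulting metric, an FOM needs only about $n$ steps. Linear programs can therefore be solved in time about $n^{2+a}$.

\emph{A fast solver gives many short circuits.} The nonzero entries of an elementary vector are comparable, so $\ell_1$-minimization can find one short circuit. We need almost $n$ of them, and can afford only $n^\eps$ linear programs. We use one program to cover many coordinates at once by circuits of small total size. Such a cover could be a single long circuit. However, Theorem~\ref{thm:girth}, applied to an orthogonal complement, shows that the union of a few suitable covers supports a subspace of large dimension. We then recurse into this much smaller set of coordinates.

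\emph{Short circuits give better schemes.} A sparse combination of rows that vanishes on a random sample of columns vanishes on almost all columns. It expresses one row through a few other rows and a sparse correction. This gives schemes of nearly linear size, still in time about $n^{2+a}$. Applying the construction to the blocks of a larger matrix trades size for time, and replaces $a$ by about $a/(1+a)$. After a constant number of rounds, $a$ is as small as we wish.

\subsection{Related work}

Running times that depend only on the constraint matrix go back to Tardos \cite{Tardos}. See \cite{DHNV,DNV} for the versions with circuit imbalances, and \cite{ENV} for a survey. Those algorithms depend on $\log\kappa$, but use general linear system solves. Among FOMs, the closest works are \cite{CHTV} and Hinder's analysis of restarted PDHG for totally unimodular programs \cite{Hinder}. Our outer loop follows \cite{CHTV} in shrinking the dual error geometrically and moving the infeasibility into the right hand side. Instead of rounding costs, we use the recursive regularization of Allen-Zhu \cite{AZ} and a sensitivity bound in the style of Cook, Gerards, Schrijver, and Tardos \cite{CGST}. The preconditioner is in the tradition of Spielman and Teng \cite{ST}, and uses ideas from ridge leverage score sampling \cite{CLMMPS,CMM} and multilevel sketching \cite{DMY}.

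For $\kappa=1$, Seymour's theorem \cite{Seymour} reduces many questions to graphs. Gurjar, Thierauf, and Vishnoi \cite{GTV,GV} use it to count near-minimum circuits. We know of no comparable decomposition with polynomial dependence on $\kappa$. Our only substantial structural input is the column bound of Dadush, Eisenbrand, Pinchasi, Rothvoss, and Singer \cite{DEPRS}. The passage from counting near-minimum circuits to a sampling statement is modeled on Karger's work on cuts \cite{Karger}. Over finite fields, girth in minor-closed classes was studied by Nelson and van Zwam \cite{NvZ}, and by Davies et al.~\cite{DHKMU}, who also pass from column bounds to packing arguments.

Matrices of bounded VC-dimension have schemes of size $n^{2-\Omega(1)}$ \cite{ABM}, based on the spanning trees of Chazelle and Welzl \cite{CW}. These express a row through one similar row, as does our Lemma~\ref{lem:weak}. To reach nearly linear size we use combinations of polylogarithmically many rows. The circuits we find play a role similar to short cycle decompositions of graphs \cite{Chu}.

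\paragraph{Notation.}
We write $A_j$ for a column and $A_J$ for a column submatrix of $A$, and $\sigma_k(A)$ for its $k$-th largest singular value, which is $0$ beyond the rank. For positive definite $Z$, let $\|v\|_Z=\sqrt{v^\top Zv}$. \emph{Time} counts arithmetic operations, square roots, comparisons, and random samples.

Throughout, $K$ is a positive integer that bounds the circuit imbalances, and $L\ge2$ is a parameter that is at least the binary logarithm of $K$ times the dimensions of the input. The notation $\tO(\cdot)$ hides a factor $(KL)^C$. Here and in $O(\cdot)$, constants may depend on the fixed exponents $a$ and $\eps$. An event holds \emph{with high probability (w.h.p.)} if it fails with probability at most $2^{-L}$. When an algorithm makes polynomially many randomized calls, it runs them with a constant multiple of $L$, so that all of them succeed w.h.p. We use this without further mention.

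\paragraph{Overview.}
Sections~\ref{sec:tools} and~\ref{sec:circuits} collect numerical tools and facts about circuit imbalances. Section~\ref{sec:ideas} states the three steps formally. Section~\ref{sec:alg} gives the algorithms and derives Theorem~\ref{thm:main}, Corollary~\ref{cor:exact}, and Theorem~\ref{thm:compress}. Theorem~\ref{thm:girth} is proved in Section~\ref{sec:girth}. Sections~\ref{sec:precond}, \ref{sec:fom}, and~\ref{sec:search} analyze the preconditioner, the FOM, and the search for short circuits.

\section{Coordinate descent and preconditioning}\label{sec:tools}

Our basic FOM is the accelerated proximal coordinate gradient method (APCG) of Lin, Lu, and Xiao.

\begin{theorem}[{\cite[Theorem 1 and Section 4]{LLX}}]\label{thm:apcg}
Let $F:\R^n\to\R$ be $\sigma$-strongly convex, with minimizer $\tilde x$ over $[\bO,u]$. Suppose the coordinates are partitioned into $p$ blocks, and the partial gradient for each block is $M$-Lipschitz in that block. After $k$ steps from $x^0\in[\bO,u]$, APCG returns $x\in[\bO,u]$ with
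\[
\mathbb E F(x)-F(\tilde x)\le\Big(1-\tfrac1p\sqrt{\sigma/M}\Big)^k\Big(F(x^0)-F(\tilde x)+\tfrac\sigma2\|x^0-\tilde x\|_2^2\Big)\,.
\]
It can be implemented with two vectors $v,w$, so that a step evaluates the partial gradient for one block at a linear combination of $v$ and $w$, and changes only this block of $v$ and $w$.
\end{theorem}

For $0<\theta\le1/2$, a \emph{$\theta$-inverse} of a positive definite matrix $H$ is a symmetric matrix $Z$ with $(1-\theta)H^{-1}\preceq Z\preceq H^{-1}$. We only ever represent $Z$ by a procedure that multiplies it by a vector.

\begin{lemma}\label{lem:tools}
Let $H=\lambda I+MM^\top$ with $\lambda>0$.
\begin{enumerate}[(i)]
\item Given $\gamma$ and a symmetric $Z_0$ with $\gamma^{-1}H^{-1}\preceq Z_0\preceq H^{-1}$, a $\theta$-inverse of $H$ can be applied using $O(\sqrt\gamma\log(2/\theta))$ products with $H$ and $Z_0$.
\item If $Z$ is a $\theta$-inverse of $\lambda I+M^\top M$ and $\theta\le\lambda/\|H\|_2$, then $(I-MZM^\top)/(2\lambda)$ is a $\frac12$-inverse of $H$.
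\item Using $O(L)$ products with $M$ and with a $\frac12$-inverse of $H$, one can compute a matrix $R$ with $O(L)$ rows such that each fixed $v$ satisfies $v^\top H^{-1}v\le\|Rv\|_2^2\le8v^\top H^{-1}v$ w.h.p.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the preconditioned Chebyshev iteration; see, e.g., \cite{ST}. For (ii), the Woodbury identity gives $\lambda H^{-1}=I-M(\lambda I+M^\top M)^{-1}M^\top$. Hence $\lambda H^{-1}\preceq I-MZM^\top\preceq\lambda H^{-1}+\theta I\preceq2\lambda H^{-1}$.

Part (iii) is the method of \cite{SS}. Let $B=(M\mid\sqrt\lambda I)$ and let $Z$ be the $\frac12$-inverse. Then $\|B^\top Zv\|_2^2=v^\top ZHZv$ lies between $\frac14v^\top H^{-1}v$ and $v^\top H^{-1}v$. Multiply $B^\top Z$ from the left by a suitably scaled Johnson--Lindenstrauss matrix.
\end{proof}

We use two standard forms of the matrix Chernoff bound.

\begin{lemma}[{\cite{Tropp}; see also \cite{CLMMPS,CMM}}]\label{lem:chernoff}
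Let $H$ be positive definite.
\begin{enumerate}[(i)]
\item Suppose $H=H'+\sum_jv_jv_j^\top$ with $H'\succeq0$. Keep each $j$ independently with probability $p_j\ge\min\{1,CL\,v_j^\top H^{-1}v_j\}$, for a large constant $C$. Then w.h.p.\ $\frac12H\preceq H'+\sum_{j\text{ kept}}v_jv_j^\top/p_j\preceq2H$.
\item If $X_j$ are independent, $0\preceq X_j\preceq8H$, and $\sum_j\mathbb EX_j\preceq H$, then w.h.p.\ $\sum_jX_j\preceq O(L)H$.
\end{enumerate}
\end{lemma}

\section{Circuit imbalances and proximity}\label{sec:circuits}

We call a subspace $W$ \emph{$K$-bounded} if $\kappa(W)\le K$, where $\kappa(\{\bO\})=1$. A matrix $Q$ is \emph{$K$-bounded} if $\cX_Q$ is. For $W\subseteq\R^n$ and $S\subseteq[n]$, let $\proj_S(W)$ be the coordinate projection, and let $W_S=\{x\in W\mid\supp(x)\subseteq S\}$. We view $W_S$ as a subspace of $\R^S$ or of $\R^n$, as convenient.

Suppose $W$ projects bijectively onto $\R^N$ for some $N\subseteq[n]$. Then $W$ is described by equations $x_{[n]\setminus N}=Qx_N$, and we call $Q$ a \emph{tableau} of $W$. Up to the order of coordinates $W=\cX_Q$, so $Q$ is $K$-bounded if $W$ is. The corresponding \emph{basis form} of $W$ is the matrix $G$ with the identity in the rows $N$ and $Q$ in the other rows. Its columns are indexed by $N$ and span $W$.

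\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item If $W$ is $K$-bounded, then so are $W^\perp$, $W_S$, and $\proj_S(W)$.
\item The $K$-bounded matrices are closed under transposing, taking submatrices, negating columns, and appending a zero column, a unit column, or a copy of a column. In particular, basis forms of $K$-bounded subspaces are $K$-bounded.
\item If $Q\in\R^{m\times n}$ is $K$-bounded, then $|Q_{ij}|\le K$ for all $i,j$, and $\sigma_k(Q)\le\ee K\sqrt{mn}/k$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The identity $\kappa(W^\perp)=\kappa(W)$ is from \cite{DHNV}. Elementary vectors of $W_S$ are elementary in $W$, and $\proj_S(W)$ is the orthogonal complement of $(W^\perp)_S$ in $\R^S$.

(ii) We have $\cX_Q^\perp=\{(-Q^\top y,y)\}$, and deleting a column or a row of $Q$ restricts or projects $\cX_Q$. Signs do not affect $\kappa$. Adding a zero column or a signed copy of a column to $(Q\mid-I)$ creates only signed copies of old elementary vectors, and elementary vectors with entries $0,\pm1$.

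(iii) The vector $(e_j,Qe_j)$ is elementary in $\cX_Q$, which bounds the entries. Pivoting on a nonzero entry of a square submatrix gives another tableau, which contains the Schur complement of that entry. By induction, every $k\times k$ minor of $Q$ is at most $K^k$ in absolute value. By the Cauchy--Binet formula, the sum of the squares of these minors is the $k$-th elementary symmetric function of the $\sigma_j^2$. Thus $\sigma_k^{2k}\le\binom mk\binom nkK^{2k}\le(\ee^2mnK^2/k^2)^k$.
\end{proof}

The following is \cite[Theorem 1.1]{DEPRS}, applied to a matrix whose rows span $W$.

\begin{theorem}[\cite{DEPRS}]\label{thm:columns}
There is an absolute constant $c_1\ge1$ such that the following holds. If $W$ is $K$-bounded and $\dim W\le d$, then any set of coordinates that are nonzero and pairwise non-proportional as linear functions on $W$ has size at most $c_1Kd^4$.
\end{theorem}

We also need a sensitivity bound for dual optima. It is important that the factor below is $\sqrt m$ rather than $\sqrt n$. A vector $h$ \emph{conforms} to $s$ if $h_is_i>0$ for all $i\in\supp(h)$.

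\begin{lemma}\label{lem:prox}
Let $A$ be $K$-bounded and $\cP_{A,b,u}\ne\emptyset$. If $\pi'$ maximizes $\Psi_{c'}$, then some maximizer $\pi$ of $\Psi_c$ satisfies
$\|(A^\top(\pi-\pi'),\,\pi-\pi')\|_\infty\le K\sqrt m\,\|c-c'\|_2$.
\end{lemma}
\begin{proof}
The subspace $Y=\{(A^\top y,y)\mid y\in\R^m\}$ is $K$-bounded. Choose a maximizer $\pi$ for which $s=(A^\top(\pi-\pi'),\pi-\pi')$ has the smallest $\ell_1$-norm. Let $e=c-c'$ and $R=\{j\in[n]\mid|s_j|\le|e_j|\}$. The reduced costs $t=c-A^\top\pi$ and $t'=c'-A^\top\pi'$ satisfy $t'_j-t_j=s_j-e_j$.

Suppose a nonzero $h=(A^\top y,y)$ conforms to $s$ and vanishes on $R$. For $j\in[n]\cap\supp(h)$, the difference $t'_j-t_j$ has the sign of $h_j$. For small $\theta>0$, replacing $(\pi,\pi')$ by $(\pi-\theta y,\pi'+\theta y)$ therefore moves $t_j$ and $t'_j$ towards each other by equal amounts. By concavity of $\min\{0,\cdot\}$, the sum $\Psi_c(\pi)+\Psi_{c'}(\pi')$ does not decrease. So $\pi-\theta y$ is also a maximizer, contradicting the choice of $\pi$.

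It follows that the polyhedron $\{h\in Y\mid h\text{ conforms to }s,\ h_R=s_R\}$ is bounded. It contains $s$, so it suffices to bound its vertices. For a vertex $h$, there is a set $N$ of $m$ coordinates onto which $Y$ projects bijectively, such that every $i\in N$ has $h_i=0$ or $i\in R$. Tableau entries are at most $K$, so $\|h\|_\infty\le K\|h_N\|_1\le K\sqrt m\|e\|_2$.
\end{proof}

\section{Main ideas and key statements}\label{sec:ideas}

The proof is organized around the following statement.

\begin{definition}
For $a>0$, let $\Hyp(a)$ be the assertion that there is an algorithm which, given a $K$-bounded $s\times s$ matrix, computes w.h.p.\ a scheme for it of size $\tO(s^{1+a})$ in time $\tO(s^{2+a})$.
\end{definition}

Clearly $\Hyp(1)$ holds. Assume $\Hyp(a)$, and let $Q$ be a $K$-bounded $m\times n$ matrix with $m\le n$. By padding with zeros and cutting into square blocks, we get schemes of size $\tO(nm^a)$ for both $Q$ and $Q^\top$ in time $\tO(nm^{1+a})$. In the rest of this section, $\eps>0$ is any fixed number.

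\subsection{From schemes to linear programs}

The next proposition provides a metric in which every block of about $m$ columns is smooth, and dual optima have sensitivity about $m$. It is proved in Section~\ref{sec:precond}.

\begin{proposition}\label{prop:precond}
Assume $\Hyp(a)$, and let $A\in\R^{m\times n}$ be $K$-bounded, $m\le n$. In time $\tO(nm^{1+a})$ one can construct w.h.p.\ a symmetric matrix $Z$, a partition of $[n]$ into at most $\lceil n/m\rceil$ blocks of size $\tO(m)$, and numbers $\Gamma=\tO(1)$ and $1\le\chi=\tO(m)$, such that:
\begin{enumerate}[(i)]
\item for every block $J$, products with $Z$, $A_J$, and $A_J^\top$ take time $\tO(m^{1+a+\eps})$;
\item $(2Kn)^{-2}I\preceq Z\preceq I$, and $A_J^\top ZA_J\preceq\Gamma I$ for every block $J$;
\item for all $b,u$ with $\cP_{A,b,u}\ne\emptyset$, all $c,c'$, and every maximizer $\pi'$ of $\Psi_{c'}$, some maximizer $\pi$ of $\Psi_c$ has $\|\pi-\pi'\|_{Z^{-1}}\le\chi\|c-c'\|_2$.
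\end{enumerate}
\end{proposition}

In this metric, $\tO(m)$ steps of APCG per block suffice. We prove this in Section~\ref{sec:fom}.

\begin{theorem}\label{thm:lp}
Assume $\Hyp(a)$. Let $A$ be $K$-bounded, let \ref{eq:LP} be feasible, and let $L\ge\log_2(nK(2+\|u\|_1)/\delta)$. Then Algorithm~\ref{alg:outer} returns w.h.p.\ a $\delta$-solution $(x,\pi)$ with $\|\pi\|_2\le\tO(m)\|c\|_2$, in time $\tO(nm^{1+a+\eps})$.
\end{theorem}

\subsection{From linear programs to short circuits}

By Theorem~\ref{thm:girth}, a $K$-bounded subspace of large dimension has many disjoint short circuits. In Section~\ref{sec:search} we show that finding them costs little more than solving one linear program. We also show there that Gaussian elimination fits within this time.

\begin{lemma}\label{lem:restrict}
Assume $\Hyp(a)$. Given a basis form of a $K$-bounded subspace $W\subseteq\R^n$ of dimension $d$ and a set $S\subseteq[n]$, one can compute w.h.p.\ a basis form of $W_S$ in time $\tO(nd^{1+a})$.
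\end{lemma}

\begin{theorem}\label{thm:many}
Assume $\Hyp(a)$. There is a number $\Lambda=\tO(1)$ with the following property. Given a basis form of a $K$-bounded $W\subseteq\R^n$ with $\dim W\ge n/2$, one can find w.h.p., in time $\tO(n^{2+a+2\eps})$, at least $n/\Lambda$ nonzero vectors of $W$ with disjoint supports of size at most $\Lambda$.
\end{theorem}

\subsection{From short circuits to schemes}

The following lemma holds for arbitrary matrices.

\begin{lemma}\label{lem:sample}
Sample $k$ columns of $Q\in\R^{r\times s}$ independently and uniformly. With probability at least $1-(2r)^h\ee^{-\theta k/2}$, every $y\in\R^r$ with $|\supp(y)|\le h$ that is orthogonal to the sampled columns satisfies $|\supp(Q^\top y)|\le\theta s$.
\end{lemma}
\begin{proof}
Fix a set of $\min\{h,r\}$ rows. Let $V_j$ be the space of vectors supported on these rows and orthogonal to the first $j$ samples. Put $X_j=2^{\dim V_j}$ if $V_j$ contains a $y$ with $|\supp(Q^\top y)|>\theta s$, and $X_j=0$ otherwise. If $X_j>0$, the next sample lowers the dimension with probability more than $\theta$. Hence $\mathbb EX_k\le2^h(1-\theta/2)^k$. Take a union bound over the at most $r^h$ sets of rows.
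\end{proof}

Together with Theorem~\ref{thm:many}, it gives schemes of nearly linear size. The proof is in Section~\ref{sec:alg-compress}.

\begin{theorem}\label{thm:scheme}
Assume $\Hyp(a)$. Given a $K$-bounded $s\times s$ matrix, Algorithm~\ref{alg:compress} computes w.h.p.\ a scheme of size $\tO(s)$ in time $\tO(s^{2+a+2\eps})$.
\end{theorem}

\section{The algorithm}\label{sec:alg}

\subsection{The outer loop: shrinking the dual error}

Let $T$ be an integer that is a sufficiently large constant multiple of $L$. Algorithm~\ref{alg:outer} maintains a feasible right hand side $b'$ close to $b$, and a vector $\pi$ within distance $\beta$ of a dual optimum for $b'$. We assume $c\ne\bO$. If $c=\bO$, we run the algorithm with any nonzero cost and return $\pi=\bO$.

\begin{algorithm}[H]
\caption{\texttt{SolveLP}$(A,b,c,u,\delta)$}\label{alg:outer}
Construct $Z$, the blocks, $\Gamma$, and $\chi$ as in Proposition~\ref{prop:precond}\;
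$b'\gets b$;\quad $\pi\gets\bO$;\quad $\beta\gets\chi\|c\|_2$\;
\For{$i=1,\dots,T$}{
$(x,\pi)\gets\texttt{Refine}(b',\pi,\beta)$;\quad $b'\gets Ax$;\quad $\beta\gets\beta/2$\;}
\Return{$(x,\pi)$}
\end{algorithm}

\subsection{The inner loop: recursive regularization}

The subroutine $\texttt{Refine}(b',\pi^0,\beta)$ uses the parameters
\begin{equation}\label{eq:param}
\nu=10\chi T,\quad \eta=\frac\beta\nu,\quad \Theta=2+64\nu^2K^2n^2,\quad \alpha_k=\frac{1+\|u\|_2}{2^k},\quad \mu_k=\frac{\alpha_k}{64\nu\beta},\quad M_k=\frac{\eta\Theta}{\alpha_k}\,.
\end{equation}
Given points $x^0,\dots,x^k$, define
\[
h_k(x)=\pr{c-A^\top\pi^0}{x}+\sum_{j=0}^k\frac{\eta}{2\alpha_j}\|x-x^j\|_2^2\,,\qquad F_k(x)=h_k(x)+\frac1{2\mu_k}\|Ax-b'\|_Z^2\,.
\]

\begin{algorithm}[H]
\caption{\texttt{Refine}$(b',\pi^0,\beta)$}\label{alg:inner}
$x^0\gets\bO$\;
\For{$k=0,\dots,T-1$}{
Using APCG, find $\bar x\in[\bO,u]$ within distance $\alpha_k/(4\Theta)$ of the minimizer of $F_k$ over $[\bO,u]$\label{line:apcg}\;
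$x^{k+1}\gets$ the projection of $\bar x-\nabla F_k(\bar x)/M_k$ onto $[\bO,u]$\;}
\Return{$x=x^T$ \textup{and} $\pi=\pi^0-Z(Ax-b')/\mu_{T-1}$}
\end{algorithm}

\subsection{Compression}\label{sec:alg-compress}

Algorithm~\ref{alg:compress} maintains a set $R$ of rows whose values $(Qx)_i$ have not yet been expressed through other rows.

\begin{algorithm}[H]
\caption{\texttt{Compress}$(Q)$, for $Q\in\R^{s\times s}$}\label{alg:compress}
$R\gets[s]$\;
\While{$|R|\ge2$}{
Sample $\lfloor|R|/2\rfloor$ columns independently and uniformly\;
$W\gets$ the space of vectors supported on $R$ and orthogonal to these columns\;
Apply Theorem~\ref{thm:many} to $W\subseteq\R^R$\;
\ForEach{\textup{returned vector $y$}}{
Choose $i\in\supp(y)$ and remove it from $R$\;
Record the formula $(Qx)_i=\big(\pr{Q^\top y}{x}-\sum_{i'\ne i}y_{i'}(Qx)_{i'}\big)/y_i$\;}}
\Return{\textup{the scheme that evaluates the remaining row, if any, and then the formulas in reverse order}}
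\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Consider a round with $|R|=r$ and sampled set $J$. Let $Q'$ be the submatrix of $Q$ with rows $R$ and columns $J$. Then $W$ is a restriction of $\cX_{Q'^\top}$. So it is $K$-bounded, and Lemma~\ref{lem:restrict} provides a basis form. Its dimension is at least $r/2$, so Theorem~\ref{thm:many} applies.

The returned supports are disjoint, so each formula uses only rows that are still in $R$ after the round. Hence the scheme is correct. By Lemma~\ref{lem:sample} with $h=\Lambda$, w.h.p.\ each $Q^\top y$ has $\tO(s/r)$ nonzero entries. A round thus contributes $\tO(s)$ instructions, and computing the vectors $Q^\top y$ takes time $O(rs)$. Each round removes at least a $1/\Lambda$ fraction of $R$, so there are $\tO(1)$ rounds.
\end{proof}

\subsection{Putting everything together}

\begin{lemma}\label{lem:boot}
$\Hyp(a)$ holds for every $a>0$.
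\end{lemma}
\begin{proof}
Assume $\Hyp(a)$ and let $a'>a$. Cut a $K$-bounded $n\times n$ matrix into $O(n^2/s^2)$ blocks of order $s=\lceil n^{1/(1+a')}\rceil$. Apply Theorem~\ref{thm:scheme} with $2\eps=a'-a$ to each block, and add up the outputs. This gives a scheme of size $\tO(n^2/s)$ in time $\tO(n^2s^{a'})$, which proves $\Hyp(a'/(1+a'))$.

Let $a^*\le1$ be the infimum of the values $a$ for which $\Hyp(a)$ holds. We have shown $a^*\le a^*/(1+a^*)$, so $a^*=0$. The lemma follows since $\Hyp(a)$ becomes weaker as $a$ grows.
\end{proof}

Theorem~\ref{thm:compress} is immediate from Lemma~\ref{lem:boot} and Theorem~\ref{thm:scheme}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $K\ge\kappa(\cX_A)$ is known. By Lemma~\ref{lem:boot} and Theorem~\ref{thm:lp}, feasible programs can be solved w.h.p.\ in time $\tO(nm^{1+\eps})$.

We treat general programs in two phases, as in \cite{CHTV}. If $|b_i|>K\|u\|_1$ for some $i$, then one of $\pm e_i$ certifies infeasibility. Otherwise, compute a $\delta'$-solution of the feasible program
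\[
\min\ \pr{\one}{s'+s''}\quad\text{s.t.}\quad Ax+s'-s''=b\,,\quad x\in[\bO,u]\,,\quad\bO\le s',s''\le\|b\|_\infty\one\,,
\]
whose matrix is $K$-bounded. Its dual objective at $\pi$ is at most $\Psi_\bO(\pi)$. If the returned dual value is positive, we have a certificate of infeasibility. If not, the returned $x$ has $\|Ax-b\|_1\le2\delta'$, and we compute a $\delta'$-solution of the feasible program $\LP(A,Ax,c,u)$. Going back to the right hand side $b$ changes its residual by at most $2\delta'$, and its gap by at most $2\delta'\|\pi\|_2\le\delta'\,\tO(m)\|c\|_2$. So it is a $\delta$-solution for some $\delta'=\delta/\tO(n^2)$.

If $\kappa(\cX_A)$ is unknown, we try $K=1,2,4,\dots$, stop each run at its time bound, and check its output in time $O(mn)$. A run with $K\ge\kappa(\cX_A)$ fails with probability at most $2^{-L}\le1/K$. The time bounds grow by a constant factor from one run to the next. Hence the expected total time is within a constant factor of the time for the first valid guess.
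\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $D=K!$. Every entry of a tableau of $\cX_A$ is a ratio of two entries of an elementary vector, and so is a multiple of $1/D$. If $x$ is a vertex of $\cP_{A,b,u}$, then $(x,b)\in\cX_A$ is determined by $n$ integer coordinates. Hence $Dx$ is an integer vector.

Let $R=n^2DU$, draw $w$ uniformly from $\{0,\dots,R\}^n$, and set $c'=(DRnU+1)c+w$. Every optimal vertex for $c'$ is optimal for $c$. We use the isolation lemma of \cite{KS}: among distinct integer vectors in $[0,DU]^n$, the minimizer of $\pr w\cdot$ is unique with probability at least $1-nDU/R$. Thus, with probability at least $1-1/n$, the cost $c'$ has a unique optimal vertex $x^*$. Every other vertex is then worse by at least $1/D$, so every feasible $\bar x$ has $\|\bar x-x^*\|_\infty\le DU\pr{c'}{\bar x-x^*}$.

Compute a $\delta$-solution $x$ for the cost $c'$. By the Hoffman bound of \cite[Lemma 3.5]{CHTV}, some feasible $\bar x$ has $\|\bar x-x\|_\infty\le K\|Ax-b\|_1\le K\delta$. Therefore $\|x-x^*\|_\infty\le K\delta+DU\|c'\|_\infty(1+nK)\delta$. This is less than $1/(2D)$ for some $\delta$ with $\log(1/\delta)=O(\log(4nDU))$. We recover $x^*$ by rounding each coordinate, using binary search.
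\end{proof}

\section{Proof of the short circuit theorem}\label{sec:girth}

The \emph{girth} of a nonzero subspace is the smallest size of a circuit. We first prove a weak form of Theorem~\ref{thm:girth}.

\begin{lemma}\label{lem:weak}
If $V\subseteq\R^s$ is $K$-bounded and has girth $g$, then $\dim V=O(K^{1.1}(s/g)^5)$.
\end{lemma}
\begin{proof}
Let $r=\dim V$. The claim is clear if $r=s$, since then $g=1$, and also if $r\le c_1K$. Otherwise, write $V=\{(y,Q^\top y)\mid y\in\R^r\}$ with a $K$-bounded matrix $Q$. Let $k\ge1$ be the largest integer with $c_1Kk^4<r$.

Apply Lemma~\ref{lem:sample} with $h=2$ and $\theta=6\ln(2r)/k$. Its conclusion holds with positive probability, so it holds for some set $J$ of at most $k$ columns. The column space of $Q_J$ is $K$-bounded and has dimension at most $k$. By Theorem~\ref{thm:columns}, $Q_J$ has a zero row or two proportional rows. So some $y\ne\bO$ with $|\supp(y)|\le2$ is orthogonal to the columns in $J$, and
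\[
g\le2+\theta s\le9s\ln(2r)/k\,.
\]
Hence $r\le c_1K(2k)^4=O(K(s/g)^4\ln^4(2r))$. The claim follows from $\ln^4(2r)=O(r^{1/11})$.
\end{proof}

For a nonzero subspace $V$ of girth $g$, let $\mathcal S(V)$ be the family of supports of size at most $8g$ of vectors in $V$.

\begin{lemma}\label{lem:count}
If $V\subseteq\R^s$ is $K$-bounded, then $|\mathcal S(V)|\le(s+1)^{O(K^6)}$.
\end{lemma}
\begin{proof}
By the Sauer--Shelah lemma, it suffices to show that a set $X$ shattered by $\mathcal S(V)$ has size $v=O(K^6)$. Let $j=\lceil\log_2(v+1)\rceil$, and label the elements of $X$ by distinct nonzero binary strings of length $j$. Since $X$ is shattered, there are $x^1,\dots,x^j\in V$, each with support of size at most $8g$, such that for $e\in X$ we have $x^i_e\ne0$ exactly when the $i$-th bit of the label of $e$ is $1$.

Let $S$ be the union of their supports. Then $|S|\le8jg$, and $V_S$ has girth at least $g$. By Lemma~\ref{lem:weak}, $\dim V_S=O(K^{1.1}j^5)$. The vectors $x^i$ show that the coordinates in $X$ are nonzero and pairwise non-proportional on $V_S$. Theorem~\ref{thm:columns} now gives $v=O(K^{5.4}j^{20})$. Since $j^{20}=O(v^{0.1})$, we get $v=O(K^6)$.
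\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Let $K=\lceil\kappa(W)\rceil$, and let $\gamma n$ be the girth of $W$. We may assume $\gamma(d-1)\ge1$, as otherwise the girth is at most $2n/d$. Order the coordinates uniformly at random, let $E_t$ consist of the first $t$, and put $w_t(x)=|\supp(x)\cap E_t|$.

Let $t_0$ be the largest index for which some nonzero $x\in W$ has $w_{t_0}(x)<\gamma t_0/4$, and fix such an $x$. We have $t_0\ge d-1$, because some nonzero vector of $W$ vanishes on $E_{d-1}$. Since $w_n(x)\ge\gamma n$, there is a smallest $t_1>t_0$ with $w_{t_1}(x)\ge\gamma t_1$. By its minimality, $w_{t_1}(x)\le\gamma t_1+1\le2\gamma t_1$. By the maximality of $t_0$, the subspace $\proj_{E_{t_1}}(W)$ has girth at least $\gamma t_1/4$. Thus, for every ordering, there are indices $d-1\le t_0<t_1\le n$ and a set $S=\supp(x)\cap E_{t_1}$ with
\begin{equation}\label{eq:bad}
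S\in\mathcal S(\proj_{E_{t_1}}(W))\,,\qquad|S|\ge\gamma t_1\,,\qquad|S\cap E_{t_0}|<\gamma t_0/4\,.
\end{equation}

Now fix any two such indices and condition on the set $E_{t_1}$. By Lemma~\ref{lem:count}, at most $(n+1)^{O(K^6)}$ sets satisfy the first two conditions in \eqref{eq:bad}. The set $E_{t_0}$ is a uniformly random $t_0$-subset of $E_{t_1}$. By the Chernoff bound for sampling without replacement, each of these sets satisfies the third condition with probability at most $\ee^{-\gamma t_0/4}$. A union bound gives
\[
1\le n^2(n+1)^{O(K^6)}\,\ee^{-\gamma(d-1)/4}\,,
\]
and so $\gamma(d-1)=O(K^6\log(2n))$.
\end{proof}

\section{Analysis of the preconditioner}\label{sec:precond}

We assume $\Hyp(a)$ throughout this section, and start with the square case.

\begin{lemma}\label{lem:multilevel}
Let $Q$ be $K$-bounded, with at most $s$ rows and at most $s$ columns. In time $\tO(s^{2+a})$ one can construct w.h.p.\ a $\frac12$-inverse of $I+QQ^\top$ that can be applied in time $\tO(s^{1+a+\eps})$.
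\end{lemma}
\begin{proof}
Let $D=\lceil1/\eps\rceil$, $k=s^{1/D}$, and $\lambda_i=k^{2i}$. We build matrices $Q=Q_0,Q_1',Q_1,\dots,Q_D',Q_D$, each of which is a submatrix of $Q$ with rescaled rows and columns.

For a matrix $M$ and $\lambda>0$, the scores $M_j^\top(\lambda I+MM^\top)^{-1}M_j$ of the columns sum to
\[
d_\lambda(M)=\sum_j\frac{\sigma_j^2(M)}{\sigma_j^2(M)+\lambda}\,.
\]
Given constant factor estimates of the scores, Lemma~\ref{lem:chernoff}(i) yields a matrix $M'$ of $O(L(1+d_\lambda(M)))$ rescaled columns such that $\lambda I+M'M'^\top$ and $\lambda I+MM^\top$ agree within a factor $2$. We obtain $Q_{i+1}'$ by sampling the columns of $Q_i$ in this way, and $Q_{i+1}$ by sampling the rows of $Q'_{i+1}$. Both steps use $\lambda=\lambda_{i+1}$.

\emph{Sizes.} The two approximations give $\sigma_j^2(Q_{i+1})+\lambda_{i+1}\le4(\sigma_j^2(Q_i)+\lambda_{i+1})$. By induction and Lemma~\ref{lem:basic}(iii),
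\begin{equation}\label{eq:sing}
\sigma_j^2(Q_i)\le4^i(\ee Ks/j)^2+(4^i-1)\lambda_i\,.
\end{equation}
Let $s_i$ be the larger dimension of $Q_i$. Since $\sum_{j\ge1}\min\{1,(X/j)^2\}\le2X$ for all $X>0$, we obtain
\[
d_{\lambda_{i+1}}(Q_i)\le4^i\big(2\ee Ks/k^{i+1}+s_i/k^2\big)\,.
\]
Moreover, $d_{\lambda_{i+1}}(Q'_{i+1})$ is at most the number of columns of $Q'_{i+1}$. As $D$ is a constant, induction gives $s_i=\tO(s/k^i)$ for all $i\le D$.

\emph{Construction time.} By $\Hyp(a)$, after preprocessing in time $\tO(s^{2+a})$, products with $Q_i$, $Q'_{i+1}$, and their transposes cost $\tO(s_i^{1+a})$. By \eqref{eq:sing}, every matrix $\lambda I+MM^\top$ above has eigenvalues between $\lambda$ and $\tO(s^2)\lambda$. Lemma~\ref{lem:tools}(i), with $Z_0$ a multiple of the identity, applies a $\frac12$-inverse of it with $\tO(s)$ products. By Lemma~\ref{lem:tools}(iii), all scores can be estimated in time $\tO(s^{2+a})$.

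\emph{The inverse.} We construct a $\frac12$-inverse of $\lambda_iI+Q_iQ_i^\top$ for $i=D,\dots,0$, and denote its cost by $\tau_i$. For $i=D$ we invert explicitly, so $\tau_D=\tO(1)$. For $i<D$, we pass along the sequence
\[
\lambda_{i+1}I+Q_{i+1}Q_{i+1}^\top\,,\quad
\lambda_{i+1}I+Q_{i+1}^\top Q_{i+1}\,,\quad
\lambda_{i+1}I+Q_{i+1}'^\top Q'_{i+1}\,,\quad
\lambda_{i+1}I+Q'_{i+1}Q_{i+1}'^\top\,.
\]
By Lemma~\ref{lem:tools}(i) and (ii), a $\frac12$-inverse of each matrix can be applied using $O(L)$ calls to that of its predecessor and $O(L)$ products. The last matrix lies between $\frac12$ and $2k^2$ times $\lambda_iI+Q_iQ_i^\top$. One more use of Lemma~\ref{lem:tools}(i) gives
$\tau_i=\tO(k)\,(s_i^{1+a}+\tau_{i+1})$. Therefore
\[
\tau_0=\tO\Big(k^D+\sum_{i<D}k^{i+1}(s/k^i)^{1+a}\Big)=\tO(ks^{1+a})=\tO(s^{1+a+\eps})\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:precond}]
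For a set $S$ of columns, write $H_S=I+A_SA_S^\top$. We first find a set $S_1$ of $O(Lm)$ columns such that
\begin{equation}\label{eq:spanner}
A_j^\top H_{S_1}^{-1}A_j\le8\qquad\text{for all }j\in[n]\,.
\end{equation}
We use repeated uniform sampling, as in \cite{CLMMPS}. Start with $R=[n]$. If $|R|\le8m$, add $R$ to $S_1$ and stop. Otherwise, add a uniformly random $8m$-subset $S'$ of $R$ to $S_1$. Estimate all values $\ell_j=A_j^\top H_{S'}^{-1}A_j$ as in the previous proof, in time $\tO(nm+m^{2+a})$, and delete from $R$ the columns with estimate at most $8$. This deletes every $j$ with $\ell_j\le1$, including all of $S'$, and only columns with $\ell_j\le8$. So \eqref{eq:spanner} holds at the end.

To bound the number of rounds, let $j$ be uniformly random in $R\setminus S'$. Then $\ell_j/(1+\ell_j)=A_j^\top H_{S'\cup\{j\}}^{-1}A_j$. The corresponding values for the $8m+1$ elements of $S'\cup\{j\}$ sum to at most $m$, so by symmetry this has mean at most $1/8$. Hence $\ell_j>1$ with probability at most $1/4$, and a round halves $|R|$ with probability at least $1/2$. W.h.p.\ there are $O(L)$ rounds.

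Let $p=\lceil n/m\rceil$ and $H=H_{S_1}+\frac1pAA^\top$. By \eqref{eq:spanner}, $A_jA_j^\top\preceq8H$ for all $j$. Assign each column to one of $p$ blocks uniformly at random, and discard empty blocks. W.h.p.\ each block $J$ has size $O(Lm)$, and $A_JA_J^\top\preceq O(L)H$ by Lemma~\ref{lem:chernoff}(ii).

Next, put each column into a set $S_2$ with probability $q=\min\{1,8CL/p\}\ge1/p$. Lemma~\ref{lem:chernoff}(i), with $v_j=A_j/\sqrt p$, gives $H_{S_1}+A_{S_2}A_{S_2}^\top\succeq\frac12H$. Thus $S=S_1\cup S_2$ has size $O(Lm)$ and satisfies $H_S\succeq\frac14H$.

Let $Z$ be the $\frac12$-inverse of $H_S$ from Lemma~\ref{lem:multilevel}, and compute schemes for all $A_J$ and $A_J^\top$. This takes time $\tO(pm^{2+a})=\tO(nm^{1+a})$ and gives (i). Part (ii) follows from $I\preceq H_S\preceq2K^2n^2I$ and $A_JA_J^\top\preceq O(L)H_S$. Finally,
\[
\|y\|_{Z^{-1}}^2\le2y^\top H_Sy\le2(m+|S|)\,\|(A^\top y,y)\|_\infty^2\,,
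\]
so Lemma~\ref{lem:prox} gives (iii) with $\chi=K\sqrt{2m(m+|S|)}$.
\end{proof}

\section{Analysis of the inner and outer loops}\label{sec:fom}

Note that $\|A\|_2\le Kn$, $\sum_{j\le k}\eta/\alpha_j\le2\eta/\alpha_k$, and $1/\mu_k=64\nu^2\eta/\alpha_k$. Hence $F_k$ is $(\eta/\alpha_k)$-strongly convex and $M_k$-smooth. We write $\tilde x^k$ for its minimizer over $[\bO,u]$. A projected gradient step does not increase the distance to $\tilde x^k$, so
\begin{equation}\label{eq:close}
\|x^{k+1}-\tilde x^k\|_2\le\alpha_k/(4\Theta)\,.
\end{equation}

\begin{lemma}\label{lem:refine}
Suppose $\LP(A,b',c,u)$ is feasible and has a dual optimum within $\|\cdot\|_{Z^{-1}}$-distance $\beta$ of $\pi^0$. Then Algorithm~\ref{alg:inner} runs in time $\tO(nm^{1+a+\eps})$, and w.h.p.\ its output satisfies:
\begin{enumerate}[(i)]
\item $\|Ax-b'\|_Z\le\alpha_{T-1}$ and $\|\pi-\pi^0\|_{Z^{-1}}\le5\beta$;
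\item $x$ minimizes $\pr{c+e-A^\top\pi}{\cdot}$ over $[\bO,u]$, for some $e$ with $\|e\|_2\le\beta/(2\chi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z^k$ minimize $h_k$ over $\cP_{A,b',u}$. For $k=-1$ the sum in $h_k$ is empty, and $z^{-1}$ is any optimal solution of $\LP(A,b',c,u)$. We show by induction that
\begin{equation}\label{eq:inv}
\|x^k-z^{k-1}\|_2\le\alpha_k\,.
\end{equation}
This is clear for $k=0$. Assume it holds up to $k$. Adding $h_k(z^k)\le h_k(z^{k-1})$ and $h_{k-1}(z^{k-1})\le h_{k-1}(z^k)$ gives $\|z^k-x^k\|_2\le\alpha_k$, and so $\|z^k-z^{k-1}\|_2\le2\alpha_k$. The same bounds hold for smaller indices, and therefore
\begin{equation}\label{eq:drift}
\|z^k-x^j\|_2\le\alpha_j+\sum_{i=j+1}^k2\alpha_i\le3\alpha_j\qquad\text{for }j\le k\,.
\end{equation}

The point $z^k$ is optimal for the linear cost $c+e^k$, where $e^k=\sum_{j\le k}\eta(z^k-x^j)/\alpha_j$. By \eqref{eq:drift}, $\|e^k\|_2\le3\eta T$. By Proposition~\ref{prop:precond}(iii), this cost has a dual optimum $\pi^0+y$ with $\|y\|_{Z^{-1}}\le\beta+3\chi\eta T\le2\beta$. By complementary slackness, $z^k$ minimizes $\pr{\nabla h_k(z^k)-A^\top y}{\cdot}$ over $[\bO,u]$. Strong convexity then gives
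\[
h_k(\tilde x^k)\ge h_k(z^k)+\pr{y}{A\tilde x^k-b'}+\frac\eta{2\alpha_k}\|\tilde x^k-z^k\|_2^2\,.
\]
Put $r=\|A\tilde x^k-b'\|_Z$. Since $F_k(\tilde x^k)\le F_k(z^k)=h_k(z^k)$, we obtain
\[
\frac\eta{2\alpha_k}\|\tilde x^k-z^k\|_2^2\le2\beta r-\frac{r^2}{2\mu_k}\le2\mu_k\beta^2=\frac{\eta\alpha_k}{32}\,.
\]
Thus $\|\tilde x^k-z^k\|_2\le\alpha_k/4$ and $r\le4\beta\mu_k$. Together with \eqref{eq:close}, this proves \eqref{eq:inv} for $k+1$.

\emph{The output.} Let $k=T-1$ and $x=x^T$. By \eqref{eq:param} and \eqref{eq:close}, $\|A(x-\tilde x^k)\|_Z\le Kn\alpha_k/(4\Theta)\le\beta\mu_k$. Hence $\|Ax-b'\|_Z\le5\beta\mu_k\le\alpha_k$. As $\|\pi-\pi^0\|_{Z^{-1}}=\|Ax-b'\|_Z/\mu_k$, this proves (i).

By the optimality condition of the last projection, $x$ minimizes over $[\bO,u]$ the linear function with coefficient vector
\[
\nabla F_k(\bar x)+M_k(x-\bar x)=\nabla F_k(x)+e'\,,\qquad\text{where}\quad\|e'\|_2\le2M_k\|x-\bar x\|_2\le\eta\,.
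\]
Further, $\nabla F_k(x)=c-A^\top\pi+\sum_{j\le k}\eta(x-x^j)/\alpha_j$, and $\|x-x^j\|_2\le4\alpha_j$ by \eqref{eq:inv} and \eqref{eq:drift}. So (ii) holds with $\|e\|_2\le5\eta T=\beta/(2\chi)$.

\emph{Running time.} We have $\|x^k-\tilde x^k\|_2\le2\alpha_k$. In line~\ref{line:apcg}, we start APCG from the result of one projected gradient step at $x^k$. This point is within $2\alpha_k$ of $\tilde x^k$, and its value exceeds $F_k(\tilde x^k)$ by at most $2M_k\alpha_k^2$. By Proposition~\ref{prop:precond}(ii), the block Lipschitz constants are at most $(2+64\nu^2\Gamma)\eta/\alpha_k$, which is $\tO(m^2)$ times the strong convexity parameter. By Theorem~\ref{thm:apcg} and Markov's inequality, $\lceil n/m\rceil\cdot\tO(m)=\tO(n)$ steps reach the required distance w.h.p.

We merge the quadratic terms of $h_k$ into a single one, and maintain $Av$ and $Aw$ for the two vectors of Theorem~\ref{thm:apcg}. A step on a block $J$ then needs $O(1)$ products with $Z$, $A_J$, and $A_J^\top$, and costs $\tO(m^{1+a+\eps})$. The $O(T)$ full gradients also fit within the claimed bound.
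\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The vector $\bO$ is dual optimal for the zero cost. By Proposition~\ref{prop:precond}(iii), the first call to \texttt{Refine} satisfies the assumption of Lemma~\ref{lem:refine}. Part (ii) of that lemma says that $(x,\pi)$ is an optimal primal-dual pair for $\LP(A,Ax,c+e,u)$. So $\LP(A,Ax,c,u)$ is feasible and has a dual optimum within $\chi\|e\|_2\le\beta/2$ of $\pi$. Hence every call satisfies the assumption.

Summing the bounds in part (i) over all calls, the final pair satisfies
\[
\|Ax-b\|_Z\le T\alpha_{T-1}\qquad\text{and}\qquad\|\pi\|_2\le\|\pi\|_{Z^{-1}}\le10\chi\|c\|_2\,.
\]
The last call has $\|e\|_2\le2^{-T}\|c\|_2$. We conclude that $\|Ax-b\|_1\le2Kn\sqrt m\,T\alpha_{T-1}$, and
\[
\pr cx-\Psi_c(\pi)=\pr{Ax-b}{\pi}+\max_{z\in[\bO,u]}\pr{c-A^\top\pi}{x-z}\le\big(10\chi T\alpha_{T-1}+2^{-T}\|u\|_2\big)\|c\|_2\,.
\]
Since $T$ is a sufficiently large multiple of $L$, the pair is a $\delta$-solution.
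\end{proof}

\section{Finding short circuits}\label{sec:search}

We assume $\Hyp(a)$ throughout this section, so Theorem~\ref{thm:lp} is available. Let $\rho=\tO(1)$ be an integer with $\rho\ge C_0K^6\log(2n)$.

\subsection{Elimination}

We use recursive block elimination, as in \cite{BH}. The point is that the left factor of every matrix product is $K$-bounded.

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Let $G$ be the given basis form, with identity rows $N$. We compute a basis form of $W$ with identity rows $N'$ such that $N'\cap S\subseteq N$, and the columns indexed by $N'\cap S$ vanish outside $S$. These columns are then a basis form of $W_S$.

Suppose $d=1$. If the column has a nonzero entry outside $S$, we scale that entry to $1$ and make it the identity row. Otherwise we change nothing.

For $d>1$, split $G=(G_1\mid G_2)$ evenly, and split $N=N_1\cup N_2$ accordingly. Write $G[R]$ for the submatrix with rows $R$. Compute:
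\begin{enumerate}
\item $G_1'$, with identity rows $N_1'$, by recursion on $G_1$;
\item $G_2'$, with identity rows $N_2'$, by recursion on $G_2-G_1'\cdot G_2[N_1']$;
\item $G_1''=G_1'-G_2'\cdot G_1'[N_2']$.
\end{enumerate}
The two recursive calls receive basis forms of $W_{[n]\setminus N_2}$ and $W_{[n]\setminus N_1'}$, which are $K$-bounded. The matrix $(G_1''\mid G_2')$ is a basis form of $W$ with identity rows $N_1'\cup N_2'$. The columns of $G_1'$ indexed by $N_1'\cap S$ vanish outside $S$ and on $N_2$, and hence on $N_2'$. So step 3 does not change them, and the output has the required property.

The matrices $G_1'$ and $G_2'$ are $K$-bounded. By $\Hyp(a)$, the two products take time $\tO(nd^{1+a})$. Summing over the recursion gives the claim.
\end{proof}

\subsection{Rounding a vector to a circuit cover}

A vector of small $\ell_1$-norm may have a large support. To round it, we decompose it into conforming elementary vectors and sample from these. We compute the decomposition by repeated halving. For nonzero $x\in W$, let $d(x)=\dim W_{\supp(x)}$. Then $x$ is elementary if and only if $d(x)=1$.

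\begin{lemma}\label{lem:split}
Let $W\subseteq\R^n$ be $K$-bounded. Given a nonzero $x\in W$ and a basis form of $W_{\supp(x)}$, one can find w.h.p., in time $\tO(n\,d(x)^{1+a})$, vectors $x^+,x^-\in W$ that conform to $x$ and satisfy
\[
x^++x^-=x\,,\qquad\|x^+\|_1=\|x^-\|_1=\tfrac12\|x\|_1\,,\qquad d(x^+)+d(x^-)\le d(x)+1\,.
\]
\end{lemma}
\begin{proof}
After changing signs, we may assume $x\ge\bO$. Let $\mathcal B=\{z\mid-x\le z\le x,\ \pr\one z=0\}$. Call coordinate $i$ \emph{tight} for $z\in\mathcal B$ if $|z_i|=x_i$. We describe a recursive procedure. It receives $z\in\mathcal B$ and a basis form of a $K$-bounded subspace $V$ that vanishes on the tight coordinates. It moves $z$ within $\mathcal B\cap(z+V)$ until the vectors of $V$ that vanish on all tight coordinates form a space of dimension at most $1$.

Let $d=\dim V$. If $d\le1$, there is nothing to do. If $d=2$, move along a nonzero $v\in V$ with $\pr\one v=0$ until a new coordinate becomes tight. If $d\ge3$, first recurse on the span of $d_1=\lceil(d+1)/2\rceil$ columns of the basis form. Afterwards, the vectors of $V$ that vanish on the tight coordinates form a space of dimension at most $d-d_1+1$. Compute this space by Lemma~\ref{lem:restrict} and recurse on it. The quantity $d-1$ is split evenly between the two calls, so the total time is $\tO(nd^{1+a})$.

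Run the procedure with $z=\bO$ and $V=W_{\supp(x)}$, and set $x^\pm=(x\pm z)/2$. The first two claims follow from $z\in\mathcal B$. The spaces $W_{\supp(x^+)}$ and $W_{\supp(x^-)}$ lie in $V$. Their intersection vanishes on all tight coordinates, so it has dimension at most $1$. This gives the last claim.
\end{proof}

\begin{lemma}\label{lem:cover}
Given a basis form of a $K$-bounded $W\subseteq\R^n$ and $x\in W$ with $\|x\|_1\le2^{O(L)}$, one can find w.h.p., in time $\tO(n^{2+a})$, a union of circuits $S\subseteq\supp(x)$ that contains every $i$ with $|x_i|\ge1/2$ and has size $O(KL\|x\|_1)$.
\end{lemma}
\begin{proof}
Start with the single piece $x$. In each round, split every non-elementary piece by Lemma~\ref{lem:split}, and compute the new basis forms by Lemma~\ref{lem:restrict}. The sum of $d(\cdot)-1$ over the pieces never increases. So there are always at most $n$ non-elementary pieces, their values $d(\cdot)$ sum to at most $2n$, and a round takes time $\tO(n^{2+a})$. After $j$ rounds, each non-elementary piece has $\ell_1$-norm $2^{-j}\|x\|_1$. After $O(L)$ rounds we therefore have $x=\sum_kg^k+r$, where all terms conform to $x$, the $g^k$ are elementary, and $\|r\|_1\le1/4$.

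Include $\supp(g^k)$ in $S$ with probability $\min\{1,8L\|g^k\|_\infty\}$, independently for each $k$. If $|x_i|\ge1/2$, then $\sum_k|g^k_i|\ge1/4$, so $i$ is missed with probability at most $\ee^{-2L}$. An elementary vector $g$ satisfies $|\supp(g)|\cdot\|g\|_\infty\le K\|g\|_1$, and hence $\mathbb E|S|\le8KL\|x\|_1$. With constant probability both requirements hold. They can be checked, so $O(L)$ independent trials suffice.
\end{proof}

\subsection{Small sets of large dimension}

The next lemma is the heart of the construction. It uses Theorem~\ref{thm:girth} twice: to show that cheap covers exist, and to show that a few covers support a large subspace.

\begin{lemma}\label{lem:dense}
For every $\gamma=\tO(1)$ there is a $\Lambda'=\tO(1)$ with the following property. Given a basis form of a $K$-bounded $W\subseteq\R^n$ with $\dim W\ge n/\gamma$, and an integer $1\le t\le\dim W$, one can find w.h.p., in time $\tO(n^{2+a+\eps})$, a set $S$ with $|S|\le\Lambda't$ and $\dim W_S\ge t$.
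\end{lemma}
\begin{proof}
Let $\ell=2\gamma\rho$ and $q=64\gamma\ell t/n$. If $q\ell>1/2$, then $n=\tO(t)$, and we return $S=[n]$. So assume $q\ell\le1/2$. The output can be checked by Lemma~\ref{lem:restrict}, so it is enough to succeed with constant probability and repeat $O(L)$ times.

\emph{Choosing the coordinates to cover.} After deleting at most $n/(2\gamma)$ coordinates, the restriction of $W$ to the others still has dimension at least $n/(2\gamma)$. By Theorem~\ref{thm:girth}, it has a circuit of size at most $\ell$. Hence $W$ has at least $n/(2\gamma\ell)$ disjoint circuits of size at most $\ell$. These are used only in the analysis.

Let $N$ be the set of identity rows of the basis form. Every circuit meets $N$. Put each element of $N$ into a set $P$ independently with probability $q$. Call $e\in P$ \emph{good} if some circuit of size at most $\ell$ meets $P$ exactly in $e$, and let $P^*$ be the set of good elements. Each of the disjoint circuits meets $P$ exactly once with probability at least $q(1-q)^\ell\ge q/2$, independently of the others. The expected number that do so is at least $16t$. By the inequalities of Chebyshev and Markov, with probability at least $0.8$,
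\[
|P^*|\ge2t\qquad\text{and}\qquad|P|\le640\gamma\ell t\,.
\]

Next, draw $r=O(\rho^2L)$ subsets $P_1,\dots,P_r$ of $P$, each containing every element independently with probability $1/(4\rho)$. A fixed nonempty subset of $P$ of size at most $2\rho$ meets $P_i$ in exactly one element with probability at least $1/(8\rho)$. There are at most $n^{2\rho}$ such subsets. So w.h.p.\ the $P_i$ form a selective family in the sense of \cite{KG}:
\begin{equation}\label{eq:select}
\text{every nonempty $Y\subseteq P$ with $|Y|\le2\rho$ has $|Y\cap P_i|=1$ for some $i$.}
\end{equation}

\emph{Computing the covers.} For each $i$, consider the program
\begin{equation}\label{eq:coverLP}
\max\ \sum_{e\in P_i}x_e-\frac1{2K\ell}\sum_{e\notin P}|x_e|\quad\text{s.t.}\quad x\in W\,,\quad\bO\le x_{P_i}\le\one\,,\quad x_{P\setminus P_i}=\bO\,.
\end{equation}
Its optimum value is nonnegative, so optimal solutions have $|x_e|\le2K\ell|P|$ for all $e$. Describe $W$ by its tableau equations $Qx_N-x_{[n]\setminus N}=\bO$, delete the variables in $P\setminus P_i$, and write each variable outside $P$ as the difference of two bounded nonnegative variables. This gives a feasible program of the form \ref{eq:LP} with a $K$-bounded matrix and at most $2n$ variables. Compute a $\frac18$-solution by Theorem~\ref{thm:lp}, and reset $x_{[n]\setminus N}$ to $Qx_N$. Since $P\subseteq N$, the result $x^i$ is exactly feasible for \eqref{eq:coverLP}, and its value is within $1/4$ of the optimum. In particular, $\|x^i\|_1=O(K\ell|P|)=\tO(t)$.

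Let $e\in P_i$ be good, and let $g$ be the corresponding elementary vector, scaled so that $g_e=1$. Then $\|g\|_1\le K\ell$. The vector $x^i+(1-x^i_e)g$ is feasible for \eqref{eq:coverLP}, and its value is larger by at least $(1-x^i_e)/2$. Therefore $x^i_e\ge1/2$. Applying Lemma~\ref{lem:cover} to $x^i$, we get a union of circuits $S_i$ of size $\tO(t)$ that contains $P_i\cap P^*$ and avoids $P\setminus P_i$. We return $S=\bigcup_iS_i$, which has size $\tO(t)$.

\emph{The dimension.} Let $V=\proj_{P^*}(W_S)$. We claim that $\dim V\ge|P^*|/2\ge t$, which proves the lemma. Suppose not. Then the orthogonal complement of $V$ in $\R^{P^*}$ is $K$-bounded and has dimension more than $|P^*|/2$. By Theorem~\ref{thm:girth}, it contains a vector $y\ne\bO$ with $|\supp(y)|\le2\rho$. By \eqref{eq:select}, $\supp(y)\cap P_i=\{e\}$ for some $i$ and $e$. Since $e\in P_i\cap P^*$, there is a $g\in W$ with $e\in\supp(g)\subseteq S_i$. This vector vanishes on $P\setminus P_i$, so $\pr{y}{g_{P^*}}=y_eg_e\ne0$. This contradicts $g_{P^*}\in V$.
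\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $D=\lceil1/\eps\rceil$ and $t_j=n^{1-j/D}$. For $j=0,\dots,D$, we construct a number $\Lambda_j=\tO(1)$ and a family of at least $n/(\Lambda_jt_j)$ disjoint sets $S$, together with basis forms of the spaces $W_S\subseteq\R^S$, such that
\[
|S|\le\Lambda_jt_j\qquad\text{and}\qquad\dim W_S\ge t_j/\Lambda_j\,.
\]
For $j=0$, take $\Lambda_0=2$ and the single set $[n]$.

Let $S$ belong to the $j$-th family. We repeatedly extract subsets from $S$, as long as fewer than $t_j/(2\Lambda_j)$ of its elements have been removed. During this process, the remaining set $S'$ satisfies
\[
\dim W_{S'}\ge t_j/(2\Lambda_j)\ge|S'|/(2\Lambda_j^2)\,.
\]
So we can apply Lemma~\ref{lem:dense} to $W_{S'}$ with $\gamma=2\Lambda_j^2$ and $t=\lceil t_{j+1}/(2\Lambda_j)\rceil\le2t_{j+1}$. Lemma~\ref{lem:restrict} provides the basis forms. Each extracted set has between $t$ and $2\Lambda't_{j+1}$ elements. The number of sets extracted from $S$ is therefore at least $t_j/(4\Lambda_j\Lambda't_{j+1})$, and at most $t_j/t_{j+1}+1\le2n^\eps$. The extracted sets form the next family, with $\Lambda_{j+1}=4\Lambda_j^2\Lambda'$. Since $D$ is a constant, all $\Lambda_j$ are $\tO(1)$.

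The sets in a family are disjoint, so each level takes time $\sum_S2n^\eps\,\tO(|S|^{2+a+\eps})=\tO(n^{2+a+2\eps})$. In the last family $t_D=1$. It has at least $n/\Lambda_D$ sets, each of size at most $\Lambda_D$ and each supporting a nonzero vector of $W$. We return one column of each basis form.
\end{proof}

\end{document}
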